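# SEURAT: A Polynomial Reduction from Zero-Sum Imperfect-Information Games to Proper Agnostic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free solvers for large imperfect-information games are built from single-agent learning components, but their guarantees, including that of ESCHER, grow with the number of information sets. We show that a guarantee for the single-agent component is enough.

Fix a finite two-player zero-sum game and a policy class for each player. Suppose each player has a proper agnostic reinforcement learning (RL) algorithm: against any fixed mixture from the opponent's class, and for any bounded reward on terminal histories, it finds a near-optimal member of its own class from polynomially many episodes. Our method, SEURAT, makes polynomially many black-box calls to these algorithms and returns an approximate equilibrium relative to the classes. It needs the action probabilities of the returned policies and both players' views of each episode. It needs neither perfect recall nor realizability, and it adds no dependence on the number of information sets or the size of the classes.

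For perfect-recall games with polynomially many action sequences, we also reduce equilibrium learning against a class of pure strategies to agnostic binary classification. Finally, we give games where SEURAT is polynomial but learning from fixed-sampling episodes takes exponentially many.

## 1 Introduction

Scalable game solvers rest on the hope that progress in single-agent learning carries over to games. NFSP (Heinrich & Silver, 2016) and PSRO (Lanctot et al., 2017) train best responses with RL. Deep CFR (Brown et al., 2019), DREAM (Steinberger et al., 2020) and ESCHER (McAleer et al., 2023) fit networks to regrets. The analyses of these regret-based methods sum over information sets, so they say little about the games the methods were designed for. McAleer et al. close by asking which sampling distribution should be used and how RL techniques can be brought into their setting. Both questions lead to a more basic one:

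> If we can learn efficiently against every fixed opponent, can we efficiently learn an equilibrium?

The known evidence is discouraging. With payoff and best-response oracles, an $N\times N$ zero-sum game still takes time $\tilde\Omega(\sqrt N)$ (Hazan & Koren, 2016), and for us $N$ is the number of policies. The double oracle algorithm behind PSRO can take exponentially many iterations (Zhang & Sandholm, 2024). Hidden information also prevents solving the game one state at a time by backward induction.

These lower bounds treat RL as an optimizer and ignore how many episodes it uses. That number carries information. If the opponent can learn every reward from few episodes, then a single distribution of plays approximately covers everything its policies can do against any one of ours. So *the opponent's sample complexity limits how often it can surprise us*, and we turn this into a regret bound.

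We introduce ***S**elf-play **E**quilibria **U**sing **R**L **A**gainst **T**ime-averages (SEURAT)*. Like ESCHER, it trains one player at a time on a bounded signal computed from the full history. Unlike ESCHER, it leaves that player's exploration to the RL algorithm and lets the opponent follow its average policy. We prove three results.

1. **A general reduction (Theorem 2).** Proper agnostic RL algorithms with polynomial sample complexity give an $\epsilon$-equilibrium relative to their classes in polynomially many calls. The algorithms must handle all bounded rewards on terminal histories. Consequently, proper equilibrium learning in all zero-sum games is polynomial-time equivalent to proper agnostic RL in all POMDPs (Corollary 1).
2. **A reduction to classification (Theorem 3).** Take a perfect-recall game with $H$ moves per player and $A$ actions per move. Then $\mathrm{poly}(A^H,1/\epsilon)$ calls to an agnostic classification algorithm for a class of pure strategies give a profile that this class cannot exploit by more than $\epsilon$ in expectation. No regret or value function needs to be representable.
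3. **A limit on fixed sampling (Theorem 4).** Some games satisfy the hypothesis of the first result, yet every fixed sampling policy needs $\Omega(2^{H/2})$ episodes. The bound applies to tabular ESCHER even with its value oracle.

## 2 Background

We consider finite two-player extensive-form games. Each player moves at most $H\ge1$ times and has at most $A\ge2$ actions per move. We do not assume perfect recall unless we say so. Let $Z$ be the set of terminal histories and $u_i:Z\to[0,1]$ the utility of player $i$. The game is *zero-sum* if $u_1+u_2=1$.

A *policy* maps a player's information sets to distributions over actions. We identify a policy of player 1 with its *reach function* $x:Z\to[0,1]$, the product of its action probabilities along $z$. We write $y$ for the reach function of player 2 and $c$ for that of chance. A *strategy* is a finite mixture of policies, with one component drawn at the start of the episode. Its reach function is the corresponding convex combination. Play is distributed as
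$$P_{x,y}(z)=c(z)\,x(z)\,y(z).$$
We write $\mathbb E_{x,y}$ for expectation under $P_{x,y}$, and set $u_i(x,y)=\mathbb E_{x,y}[u_i]$.

Player $i$ has a policy class $\Pi_i$, which may be infinite and may contain stochastic policies. Let $\bar\Pi_i$ be its set of finite mixtures. Performance is measured against a nonempty *benchmark* $\Pi_i^\circ\subseteq\Pi_i$. The main case is $\Pi_i^\circ=\Pi_i$. The *exploitability* of a profile in a zero-sum game is
$$\mathrm{expl}(x,y)=\sup_{x'\in\Pi_1^\circ}u_1(x',y)+\sup_{y'\in\Pi_2^\circ}u_2(x,y')-1 .$$
When the benchmarks contain all policies, this is the usual Nash gap.

The *regret* of player 1 on a sequence $(x_t,y_t)_{t\le T}$ is
$$R_1^T=\sup_{x\in\Pi_1^\circ}\sum_{t=1}^T\big(u_1(x,y_t)-u_1(x_t,y_t)\big).$$
In a zero-sum game, the pair of average strategies has exploitability $(R_1^T+R_2^T)/T$. Definitions and statements given for one player apply symmetrically to the other.

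### 2.1 ESCHER and Fixed Sampling

When ESCHER updates a player, that player follows a sampling policy chosen before training, and the opponent follows its current policy. A history value function supplies regret estimates along the trajectory. The estimate at each information set is correct in expectation up to a factor that does not change over time, and regret matching is unaffected by such a factor. The resulting bound depends on the number of information sets and on the smallest sampling reach. Fiegel et al. (2024) obtain near-optimal tabular rates with fixed sampling.

### 2.2 Agnostic Reinforcement Learning

A *task* for player 1 consists of an opponent $y\in\bar\Pi_2$ and a reward $r:Z\to[0,1]$. We separate two things an RL algorithm provides.

**Definition 1.** The class $\Pi_1$ is *learnable from $n(\alpha)$ episodes* if, for each $\alpha\in(0,1)$, some algorithm does the following on every task. It plays at most $n(\alpha)$ episodes, and learns about $r$ only through the rewards of those episodes. It then returns a strategy $\hat x$ such that, in expectation over the run,
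$$\mathbb E\big[\mathbb E_{\hat x,y}[r]\big]\ \ge\ \sup_{x\in\Pi_1}\mathbb E_{x,y}[r]-\alpha. \tag{1}$$
Its running time is unrestricted.

**Definition 2.** A *solver* for player 1 takes a task and an accuracy $\alpha$. It returns some $\hat x\in\bar\Pi_1$ that satisfies (1) with $\Pi_1^\circ$ in place of $\Pi_1$.

A *proper agnostic RL algorithm* is an algorithm as in Definition 1 whose output lies in $\bar\Pi_1$. It meets both definitions with $\Pi_1^\circ=\Pi_1$. Keeping the definitions apart also allows a solver to use a larger class than the one it competes with.

We assume that the action probabilities of returned policies can be evaluated. As in ESCHER, training is centralized: after an episode we see its utilities and both players' information sets and actions. We can therefore compute $x(z)$ and $y(z)$ for any stored strategy. We never use $c(z)$, and we never reset to the middle of an episode. Running times count arithmetic operations and logarithms at unit cost.

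## 3 SEURAT with an Oracle Update

In this section we bound regret in terms of the error of an idealized update. The next section implements the update with a solver. We start with the structure that learnability provides.

**Definition 3.** For a positive integer $m$, the class $\Pi_1$ is *$(m,\alpha)$-coverable* if for every $y\in\bar\Pi_2$ there is a distribution $\nu_y$ on $Z$ with
$$P_{x,y}(E)\le\alpha+m\,\nu_y(E)\qquad\text{for all }x\in\Pi_1\text{ and }E\subseteq Z .$$

**Lemma 1.** *A class that is learnable from $n(\alpha)$ episodes is $(n(\alpha)+1,\alpha)$-coverable.*

The distribution $\nu_y$ takes the place of ESCHER's sampling policy. It may depend arbitrarily on the opponent, and it appears only in the analysis.

Set
$$\rho=A^{-H},\qquad B=\ln(1+A^H),\qquad \ell_x(z)=\ln\big(1+x(z)/\rho\big)\in[0,B].$$
Let $Y_t=y_1+\dots+y_t$, so that $\bar y_t=Y_t/t$ is the opponent's average strategy. Given a step size $\eta\in(0,1]$ and a threshold $L>0$, define
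$$\theta_t(z)=\eta\,u_1(z)\,\min\Big\{1,\ L\,\frac{y_t(z)}{Y_t(z)}\Big\}, \tag{2}$$
with $\theta_t(z)=0$ when $Y_t(z)=0$.

Without the minimum, collecting $\theta_t$ against $\bar y_t$ would be proportional to collecting $u_1$ against $y_t$. The minimum withholds credit at histories that the opponent has only just begun to reach.

The update asks for a strategy that maximizes $\theta_t$ less a penalty for moving away from $x_t$. We define the *error* of a candidate $x_{t+1}$ as
$$\delta_t=\sup_{x\in\Pi_1^\circ}\mathbb E_{x,\bar y_t}[f]-\mathbb E_{x_{t+1},\bar y_t}[f],\qquad f=\theta_t+\ell_{x_t}-\ell_{x_{t+1}}. \tag{3}$$

> **Algorithm 1: SEURAT, outer loop**
>
> 1. Choose any $x_1\in\bar\Pi_1$ and $y_1\in\bar\Pi_2$.
> 2. For $t=1,\dots,T$:
>    - form $\theta_t$ by (2) and find $x_{t+1}\in\bar\Pi_1$ with small error (3);
>    - find $y_{t+1}\in\bar\Pi_2$ in the same way, with the players exchanged.
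> 3. Return the averages $\bar x_T$ and $\bar y_T$.

**Theorem 1.** *Let $\Pi_2$ be $(m,\alpha)$-coverable. For any $y_1,\dots,y_T\in\bar\Pi_2$ and any strategies $x_1,\dots,x_{T+1}$ with errors $\delta_1,\dots,\delta_T$,*
$$\frac{R_1^T}{T}\ \le\ \alpha+\frac{mL}{T}+2\eta+\frac{2B}{\eta L}+\frac{1}{\eta LT}\sum_{t=1}^T t\,\delta_t .$$

All proofs are in Appendix A. The main difficulty is that coverability is one-sided. When both players change their strategies, they may keep reaching new histories for exponentially many iterations, so no single distribution covers the run.

Clipping avoids the need for such a distribution. Utilities are nonnegative, so withholding credit can only understate what the learner earns. We only have to bound the credit withheld from the *comparator*. The comparator is one fixed strategy, and one-sided coverability applies to it.

## 4 SEURAT

The reward in (3) depends on the strategy being sought, so the update is not yet an RL task. We reach it through a sequence of ordinary tasks, each with a fixed opponent and a fixed reward in $[0,1]$.

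> **Algorithm 2: SEURAT, update of player 1**
>
> Input: $x_t$, $\bar y_t$, $\theta_t$, an accuracy $\alpha\le1/12$ with $1/\alpha$ an integer, and a positive integer $m$.
>
> 1. Set $W=m/\alpha^2$, $K=W/\alpha$ and $v_0=x_t$.
> 2. For $k=1,\dots,K$:
>    - let $f_{k-1}=\theta_t+\ell_{v_0}-\ell_{v_{k-1}}$;
>    - call the solver at accuracy $\alpha$, against $\bar y_t$, with reward $(f_{k-1}+B)/(2B+1)$, and let $\hat x_k$ be its output;
>    - set $v_k=(1-1/W)\,v_{k-1}+\hat x_k/W$.
> 3. Return $x_{t+1}=v_k$ for $k$ uniform in $\{0,\dots,K-1\}$.

**Lemma 2.** *If $\Pi_1$ is $(m,\alpha)$-coverable, then Algorithm 2 achieves $\mathbb E[\delta_t]\le21B\alpha$.*

The outer loop uses the coverability of the opponent's class, and the inner loop uses that of the player's own class. Together they give our main result.

**Theorem 2.** *Suppose that both players have solvers, and that both classes are $(m(\alpha),\alpha)$-coverable for every $\alpha\in(0,1)$. The latter holds with $m(\alpha)=n(\alpha)+1$ whenever the classes are learnable from $n(\alpha)$ episodes. Given $\epsilon\in(0,1)$, set*
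$$\eta=\frac{\epsilon}{14},\qquad L=\frac{B}{\eta^2},\qquad T=\Big\lceil\frac{m(\eta)B}{\eta^3}\Big\rceil,\qquad \alpha=\frac1{21T},$$
*and run Algorithm 2 with $m=m(\alpha)$. Then SEURAT makes $O(T^4m(\alpha))$ solver calls at accuracy $\alpha$, and*
$$\mathbb E[R_i^T]\le\epsilon T/2\qquad\text{for }i=1,2.$$
*If the game is zero-sum, then $\mathbb E[\mathrm{expl}(\bar x_T,\bar y_T)]\le\epsilon$.*

For example, take proper agnostic RL algorithms with $n(\alpha)\le N\alpha^{-p}$, where $N\ge1$ and $p\ge0$ is a constant. Then
$$T=O\big(N\epsilon^{-p-3}H\log A\big),$$
and SEURAT plays $O(N^2T^{2p+4})$ episodes in total.

Every strategy in the run is an explicit mixture of the initial strategies and solver outputs. Sampling an opponent and computing a reward therefore take time polynomial in $H$, the number of calls, and the cost of using one output.

The regret bound does not use the zero-sum property. In a general-sum game it gives an approximate coarse correlated equilibrium relative to the benchmarks. Because recall is not assumed, a player may also be a team whose members see different things. For two opposing teams, Theorem 2 turns proper agnostic cooperative RL into an algorithm for equilibrium with ex ante coordination (Celli & Gatti, 2018), relative to the classes.

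## 5 Results

### 5.1 Equilibrium Learning and RL Are Equivalent

Let $\Pi$ be a class of policies on observation–action sequences of length at most $H$, with one member given. Here *polynomial time* means polynomial in the inverse accuracy, $H$, $\log A$, and a parameter bounding the size and evaluation time of members of $\Pi$. It allows no dependence on the number of hidden states.

**Corollary 1.** *The following are equivalent.*

1. *A polynomial-time algorithm, given episodes of any finite horizon-$H$ POMDP with terminal reward in $[0,1]$, returns a mixture from $\Pi$ whose expected value is within $\epsilon$ of the best in $\Pi$.*
2. *A polynomial-time algorithm, given centralized episodes of any finite horizon-$H$ two-player zero-sum game, returns two mixtures from $\Pi$ with expected exploitability at most $\epsilon$ relative to $\Pi$.*

### 5.2 Short Games Reduce to Classification

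Suppose the game has perfect recall, and each player moves exactly $H$ times with $A$ actions per move. A pure strategy $x$ defines a binary classifier: $x(s,a)=1$ if $x$ takes all of the player's actions leading to information set $s$ and then takes $a$.

An *agnostic classification algorithm* for $\Pi_i^\circ$ receives independent labeled pairs $(s,a)$ from an arbitrary distribution. It returns a classifier whose expected error exceeds that of the best member of $\Pi_i^\circ$ by at most a requested $\zeta$. The classifier need not belong to $\Pi_i^\circ$ or describe any strategy.

**Theorem 3.** *In a zero-sum game of this form, let the benchmarks be classes of pure strategies that have agnostic classification algorithms. A profile with expected exploitability at most $\epsilon$ can be found with $\mathrm{poly}(A^H,1/\epsilon)$ calls to these algorithms, at accuracy $\zeta=1/\mathrm{poly}(A^H,1/\epsilon)$. Each training example costs one episode.*

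The solver in the proof uses ESCHER's uniform sampling policy, with labels whose means are proportional to unweighted regrets. Earlier analyses of regret networks pay for the error in approximating regrets at every information set. Theorem 3 has no approximation term, and the number of possible observations does not enter.

### 5.3 Fixed Sampling Is Not Enough

For $\omega\in\{0,1\}^H$, define the game $G_\omega$ as follows. In each round the players simultaneously choose bits. Play stops at the first disagreement, or after $H$ rounds. If the first disagreement is in round $j$ and the common prefix is $\omega_1\cdots\omega_{j-1}$, the player who chose $\omega_j$ gets 1 and the other gets 0. In every other case both get $1/2$. The classes and benchmarks contain all policies.

**Theorem 4.**

*(a) These games admit a proper agnostic RL algorithm, independent of $\omega$, that runs in polynomial time and has $n(\alpha)=O(H\alpha^{-3}\log(2H/\alpha))$. Hence SEURAT reaches expected exploitability $\epsilon$ in time $\mathrm{poly}(H,1/\epsilon)$.*

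*(b) Let $\omega$ be uniformly random. Suppose an algorithm learns about the game only from $N$ episodes, in each of which at least one player follows a sampling policy fixed in advance. Then its expected exploitability is at least*
$$1-(2N+1)\,2^{-\lfloor H/2\rfloor}.$$
*The same bound holds after $N$ episodes of tabular ESCHER, initialized uniformly and given an exact history value function.*

The game is easy for a learner that extends its knowledge of $\omega$ one bit at a time. It shows that a guarantee like Theorem 2 cannot be obtained by choosing a better fixed sampling policy.

## 6 Discussion: Limitations and Future Research

Our hypothesis is strong. Learnability for all rewards on terminal histories forces coverage of whole trajectories. This fails for rich policy classes in long games, so we claim no guarantee for a game like dark chess. RL algorithms whose guarantees cover only Markov rewards do not meet Definition 1.

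The exponents in Theorem 2 are large, and solvers are called at an accuracy much finer than $\epsilon$. We report no experiments. It would be useful to know whether a solver with a fixed error floor can give comparable exploitability.

We allow a solver to return strategies outside its benchmark, but the class it draws from must be coverable. We do not know whether this condition can be dropped. We also leave open the case of three or more independent players, where the opponents may jointly reach many more histories than any one of them can reach alone.

## A Proofs

For a nonnegative function $b$ on $Z$, write
$$\langle f\rangle_b=\sum_z c(z)\,b(z)\,f(z).$$
If $x$ and $y$ are strategies, then $\langle xf\rangle_y=\mathbb E_{x,y}[f]$ and $\langle x\rangle_y=1$. The uniform policy has reach at least $\rho$ everywhere, so $\langle\rho\rangle_y\le1$. Note also that $B\ge\ln3>1$.

For strategies $x,x'$ of player 1, define
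$$D_b(x',x)=\big\langle(x'+\rho)(\ell_{x'}-\ell_x)\big\rangle_b ,$$
which is linear in $b$. Let $d(a',a)=a'\ln(a'/a)-a'+a\ge0$. If $y$ is a strategy, then $\langle x'-x\rangle_y=0$, and therefore
$$D_y(x',x)=\big\langle d(x'+\rho,\,x+\rho)\big\rangle_y,\qquad 0\le D_y(x',x)\le2B. \tag{4}$$

### A.1 Coverability

**Proof of Lemma 1.** Fix $y$ and $\alpha$. Pad the learner so that it plays exactly $n=n(\alpha)$ episodes, and then play one more episode with its output. Run this procedure with $r\equiv0$, and let $\nu_y$ be the average of the laws of the $n+1$ terminal histories.

Fix $E\subseteq Z$ and run the procedure again with $r=\mathbf 1_E$, using the same randomness. The two runs coincide up to and including the first episode that ends in $E$. So if the last episode of the second run ends in $E$, some episode of the first run does. That event has probability at most $(n+1)\nu_y(E)$.

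By (1), the last episode of the second run ends in $E$ with probability at least $P_{x,y}(E)-\alpha$, for every $x\in\Pi_1$. Comparing the two bounds proves the lemma. ∎

The inequality in Definition 3 is linear in $x$, so it also holds for mixtures. The next lemma bounds how much new mass a covered sequence can produce.

**Lemma 3.** *Let $p_1,\dots,p_T$ and $\nu$ be distributions on $Z$ with $p_t(E)\le\alpha+m\nu(E)$ for all $t$ and $E$. Then for every $L>0$,*
$$\sum_{t=1}^T\sum_z\Big(p_t(z)-\frac1L\sum_{s\le t}p_s(z)\Big)_+\le\alpha T+mL .$$

*Proof.* Let $q_t=\min\{p_t,m\nu\}$ and $Q_t=\sum_{s\le t}q_s$. Taking $E=\{p_t>m\nu\}$ shows that $\sum_z(p_t-q_t)\le\alpha$. At each $z$, the summand in the statement is at most
$$(p_t-q_t)+(q_t-Q_t/L)_+\ \le\ (p_t-q_t)+q_t\,\mathbf 1\{Q_t<Lm\nu\}.$$
Since $Q_t(z)$ is nondecreasing in $t$, the last term sums over $t$ to at most $Lm\nu(z)$. Summing over $z$ completes the proof. ∎

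The lemma is deterministic, so it applies to adaptively chosen sequences.

### A.2 Proof of Theorem 1

Fix $x\in\Pi_1^\circ$ and an iteration $t$, and write $b=\bar y_t$. The definition of $D$ gives
$$\big\langle(x-x_{t+1})(\ell_{x_{t+1}}-\ell_{x_t})\big\rangle_b=D_b(x,x_t)-D_b(x,x_{t+1})-D_b(x_{t+1},x_t).$$
Combining this with (3),
$$\langle(x-x_{t+1})\theta_t\rangle_b\le\delta_t+D_b(x,x_t)-D_b(x,x_{t+1})-D_b(x_{t+1},x_t). \tag{5}$$

For $a>0$ and $0\le\theta\le\eta\le1$, maximizing over $a'>0$ shows that
$$\theta(a'-a)-d(a',a)\le a(e^\theta-1-\theta)\le\eta\,a\,\theta .$$
Apply this with $a=x_t+\rho$ and $a'=x_{t+1}+\rho$. By (4),
$$\langle(x_{t+1}-x_t)\theta_t\rangle_b-D_b(x_{t+1},x_t)\le\eta\,\langle(x_t+\rho)\theta_t\rangle_b. \tag{6}$$

Let $g_t=u_1\min\{y_t,Y_t/L\}$. By (2), $t\,b\,\theta_t=\eta L\,g_t$. Since $0\le g_t\le y_t$, we have $\langle x_t+\rho\rangle_{g_t}\le2$. Adding (5) and (6) and multiplying by $t$ gives
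$$\eta L\,\langle x-x_t\rangle_{g_t}\le t\delta_t+D_{Y_t}(x,x_t)-D_{Y_t}(x,x_{t+1})+2\eta^2L .$$

Because $Y_t=Y_{t-1}+y_t$ with $Y_0=0$, the divergence terms sum over $t$ to
$$\sum_{t=1}^TD_{y_t}(x,x_t)-D_{Y_T}(x,x_{T+1})\le2BT,$$
where we used (4). Hence
$$\sum_{t=1}^T\langle x-x_t\rangle_{g_t}\le2\eta T+\frac{2BT+\sum_t t\delta_t}{\eta L}. \tag{7}$$

It remains to undo the clipping. For the learner, $g_t\le u_1y_t$ gives $\langle x_t\rangle_{g_t}\le u_1(x_t,y_t)$. For the comparator, $u_1\le1$ gives
$$u_1(x,y_t)-\langle x\rangle_{g_t}\le\sum_z c(z)\,x(z)\,\big(y_t(z)-Y_t(z)/L\big)_+ .$$
Now use the coverability of $\Pi_2$ against the fixed strategy $x$. By Lemma 3 with $p_t=P_{x,y_t}$, the right side sums over $t$ to at most $\alpha T+mL$. Adding this to (7) and taking the supremum over $x$ proves the theorem. ∎

### A.3 Proof of Lemma 2

Condition on everything before the call. All brackets and divergences below are taken with respect to $\bar y_t$. Define $f_k=\theta_t+\ell_{v_0}-\ell_{v_k}$ for $0\le k\le K$. Since $f_k\in[-B,B+1]$, the rewards passed to the solver lie in $[0,1]$.

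The error (3) of the candidate $v_{k-1}$ equals
$$\sup_{x\in\Pi_1^\circ}\langle(x-\hat x_k)f_{k-1}\rangle+G_k,\qquad\text{where }G_k=\langle(\hat x_k-v_{k-1})f_{k-1}\rangle .$$
By Definition 2, the first term has expectation at most $(2B+1)\alpha$. We show that the average of the $G_k$ is at most $(14+4B)\alpha$ on every run. The lemma then follows, because $15+6B\le21B$.

**Potential.** Let $J(v)=\langle v\theta_t\rangle-D(v,v_0)$. At each $z$, the term inside the bracket is concave in $v(z)$, with derivative $f_k(z)-1$ at $v_k(z)$. Since $\langle v_k-v_{k-1}\rangle=0$,
$$J(v_k)-J(v_{k-1})\ge\langle(v_k-v_{k-1})f_k\rangle=\frac1W\langle(\hat x_k-v_{k-1})f_k\rangle .$$
Let $\Delta_k=\ell_{v_k}-\ell_{v_{k-1}}=f_{k-1}-f_k$. Then
$$G_k\le W\big(J(v_k)-J(v_{k-1})\big)-\langle v_{k-1}\Delta_k\rangle+\langle\hat x_k\Delta_k\rangle. \tag{8}$$
We bound the average of each term on the right.

**First term.** We have $J(v_K)\le1$ and $J(v_0)\ge0$, so the average is at most $W/K=\alpha$.

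**Second term.** From $v_k\ge(1-1/W)v_{k-1}$ we get $\Delta_k\ge\ln(1-1/W)\ge-2/W$. The term is thus at most $2/W\le\alpha$.

**Third term.** Divide the $K$ steps into consecutive blocks of length $W$. Let $S_k$ be the sum of the $\hat x_j$ with $j\le k$ in the block containing $k$. Since $(1-1/W)^{W-1}\ge1/3$, we have $v_k\ge S_k/(3W)$. At each $z$ there are two cases.

- If $\hat x_k\le2\alpha S_k$, then $\hat x_k/W\le6\alpha v_k$. Hence $v_{k-1}\ge v_k-\hat x_k/W\ge(1-6\alpha)v_k$, and so $\Delta_k\le-\ln(1-6\alpha)\le12\alpha$.
- Otherwise $\hat x_k\le2(\hat x_k-\alpha S_k)_+$, and we use $\Delta_k\le B$.

In both cases,
$$\hat x_k\Delta_k\le12\alpha\,\hat x_k+2B\,(\hat x_k-\alpha S_k)_+ .$$
Apply Lemma 3 within one block, to the distributions $P_{\hat x_k,\bar y_t}$ with threshold $1/\alpha$. It gives
$$\sum_{k\text{ in the block}}\big\langle(\hat x_k-\alpha S_k)_+\big\rangle\le\alpha W+m/\alpha=2\alpha W .$$
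So the third term averages to at most $(12+4B)\alpha$.

The three bounds add up to $(14+4B)\alpha$, as required. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Every iterate of player $i$ lies in $\bar\Pi_i$, so all tasks are admissible. Lemma 2 gives $\mathbb E[\delta_t]\le21B\alpha=B/T$, and hence $\sum_t t\,\mathbb E[\delta_t]\le BT$. Apply Theorem 1 with $(m(\eta),\eta)$-coverability:
$$\frac{\mathbb E[R_i^T]}{T}\le\eta+\frac{m(\eta)L}{T}+2\eta+\frac{2B}{\eta L}+\frac{B}{\eta L}\le7\eta=\frac\epsilon2 .$$
The number of calls is $2TK=2T\,(21T)^3\,m(\alpha)$. In a zero-sum game, adding the two regrets gives the exploitability bound. ∎

**Corollary 1.** Assume statement 1. A task is a finite POMDP whose hidden state consists of the history and the component drawn from the opponent's mixture. The assumed algorithm is therefore a proper agnostic RL algorithm for each player, and its running time bounds $n(\alpha)$. Theorem 2 and the running-time remark after it give statement 2.

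Conversely, view a POMDP as a zero-sum game in which the actions of player 2 have no effect. The exploitability of a profile is then exactly the suboptimality of player 1's strategy relative to $\Pi$. ∎

### A.5 Proof of Theorem 3

Let each $\Pi_i$ contain all policies. It is $(A^H,0)$-coverable: take $\nu_y$ to be the law of uniform play against $y$. By Theorem 2, it suffices to build a solver of accuracy $\alpha$ from $\mathrm{poly}(A^H,1/\alpha)$ classification calls.

Fix a task $(y,r)$, and set $M=\lceil4A^H/\alpha\rceil$ and $\zeta=\alpha/(8A^H)$. We choose the player's rule for moves $j=H,H-1,\dots,1$ in that order.

Suppose the rules after move $j$ have been chosen. Let $\mu_j$ be the law of the player's $j$th information set and action $(s,a)$ under uniform play. Let $Q(s,a)$ be the expected reward from taking $a$ at $s$ and then following the chosen rules. By perfect recall, $Q$ does not depend on the player's earlier rules.

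Start from the uniform rule $\pi_0$ for move $j$, and write $V_k(s)=\sum_a\pi_k(a\mid s)Q(s,a)$. For $k=0,\dots,M-1$, generate examples as follows.

1. Play uniformly until move $j$, reaching $s$. Draw a uniform action $a$ and a uniform sign $\sigma$.
2. Take $a$ if $\sigma=+1$, and an action from $\pi_k$ otherwise. Finish the episode with the chosen rules, reaching $z$.
3. Give $(s,a)$ a random label $\xi\in\{-1,+1\}$ with mean $\sigma r(z)$.

Then $(s,a)\sim\mu_j$ and $\mathbb E[\xi\mid s,a]=(Q(s,a)-V_k(s))/2$. The error of a $\{0,1\}$-valued classifier $\phi$ is $\Pr(\xi=1)-\mathbb E[\phi\,\xi]$. So the classification algorithm returns a classifier $\phi_k$ that satisfies, in expectation,
$$\mathbb E_{\mu_j}[\phi_k\,(Q-V_k)]\ge\Gamma_k-2\zeta,\qquad\text{where }\Gamma_k=\sup_{x\in\Pi_1^\circ}\mathbb E_{\mu_j}\big[x(s,a)\,(Q-V_k)\big].$$

Define $\pi_{k+1}$ to draw a uniform action $a$, take it if $\phi_k(s,a)=1$, and follow $\pi_k$ otherwise. Its action probabilities can be computed from those of $\pi_k$ with $A$ evaluations of $\phi_k$. By construction,
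$$\mathbb E_{\mu_j}[V_{k+1}-V_k]=\mathbb E_{\mu_j}[\phi_k\,(Q-V_k)] .$$
Values lie in $[0,1]$, so summing over $k$ gives $\frac1M\sum_{k<M}\mathbb E[\Gamma_k]\le1/M+2\zeta$. For move $j$, use $\pi_k$ with $k<M$ chosen uniformly. Denote its value function by $V$ and its $\Gamma_k$ by $\Gamma^{(j)}$.

Let $\pi$ be the final policy and let $x\in\Pi_1^\circ$. Consider the hybrid policies that follow $x$ for the first $j$ moves and $\pi$ afterwards. Under $x$, the pair $(s,a)$ at move $j$ has probability $A^j\mu_j(s,a)\,x(s,a)$. Hence the value of hybrid $j$ minus that of hybrid $j-1$ is
$$A^j\,\mathbb E_{\mu_j}\big[x(s,a)\,(Q-V)\big]\le A^j\,\Gamma^{(j)} .$$
Summing over $j$, the expected shortfall of $\pi$ against the benchmark is at most $2A^H(1/M+2\zeta)\le\alpha$. The solver makes $HM$ classification calls. ∎

### A.6 Proof of Theorem 4

Play continues only while the players agree, so a strategy amounts to a distribution over $H$-bit strings. For a string $w$ of length at most $H$, let $y[w]$ be the probability that the string drawn by $y$ begins with $w$.

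**Part (a).** Set $\xi=\alpha/6$. The learner maintains a set of *kept* prefixes, starting with the empty one, and proceeds level by level.

For each one-bit extension $w$ of a kept prefix, it plays the string $w0\cdots0$ for $O(\xi^{-2}\log(H/\xi))$ episodes and estimates its value. If $|w|<H$, it also estimates $y[w]$ by the fraction of episodes that last beyond round $|w|$, and keeps $w$ if this estimate is at least $2\xi$. It stops early if some level has more than $1/\xi$ kept prefixes. It returns the tried string with the highest estimated value.

At most $2H/\xi$ prefixes are tried, which gives the stated number of episodes. By Hoeffding's inequality and a union bound, all estimates are within $\xi$ of the truth with probability at least $1-\xi$. On this event every kept prefix has $y[w]\ge\xi$, so the learner does not stop early.

Every string is then either tried or extends a tried prefix $w$ that was not kept. In the latter case its value differs from that of $w0\cdots0$ by at most $y[w]<3\xi$. The output is therefore within $5\xi$ of optimal on this event, and within $6\xi=\alpha$ in expectation. Theorem 2 gives the claim about SEURAT.

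**Part (b).** A player who plays $\omega$ wins unless the opponent also plays $\omega$, in which case they tie. So every profile satisfies
$$\mathrm{expl}(x,y)\ge1-\tfrac12\big(x[\omega]+y[\omega]\big). \tag{9}$$

Let $k=\lfloor H/2\rfloor$. For each episode, draw in advance a string from each player's sampling policy. Let $F$ be the event that one of these $2N$ strings begins with $\omega_1\cdots\omega_k$. The strings are independent of $\omega$, so $\Pr(F)\le2N2^{-k}$.

Let $G'$ be $G_\omega$ with payoff $1/2$ on all plays whose common prefix begins with $\omega_1\cdots\omega_k$. Outside $F$, the algorithm behaves identically in $G'$ and $G_\omega$. The game $G'$ does not depend on the last $H-k$ bits of $\omega$. Each strategy output in $G'$ therefore gives $\omega$ expected probability at most $2^{-(H-k)}\le2^{-k}$.

It follows that in $G_\omega$, both $\mathbb E\,x[\omega]$ and $\mathbb E\,y[\omega]$ are at most $(2N+1)2^{-k}$. Now (9) gives the bound.

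Tabular ESCHER changes a player's policy only at information sets reached while that player follows its sampling policy. Outside $F$, every iterate remains uniform after the prefix $\omega_1\cdots\omega_k$, whatever the value function reports. Every iterate, and hence the average, gives $\omega$ probability at most $2^{-k}$. The same bound follows from (9). ∎

## B Related Work

**Learning in imperfect-information games.** Tabular algorithms reach a sample complexity nearly linear in the number of information set–action pairs, which is optimal in the worst case (Bai et al., 2022; Fiegel et al., 2023; 2024). Analyses of regression-based CFR keep a dependence on the number of information sets and add an approximation term (Waugh et al., 2015; Brown et al., 2019; McAleer et al., 2023). Theorem 2 is weaker than the tabular bounds in small games. Its contribution is to replace game size by single-agent sample complexity. We know of no earlier reduction that does this for arbitrary policy classes under imperfect information.

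**Oracle-efficient online learning.** The closest positive results assume that contexts come from a fixed distribution or are dominated by a fixed base measure (Block et al., 2022; Haghtalab et al., 2022; Okoroafor et al., 2026). Okoroafor et al. use this to solve zero-sum games in which both players act on a common random context. In our setting each player shapes the other's observations, the covering distribution changes with the comparator, and the oracle is only run in the game itself.

**Agnostic RL and coverage.** Jia et al. (2023) characterize agnostic RL with a generative model through spanning capacity. Lemma 1 uses the hidden-reward argument common to such lower bounds. Definition 3 is an approximate, trajectory-level form of the coverability of Xie et al. (2023), and Lemma 3 adapts their counting argument. Amortila et al. (2024) combine that argument with clipped density ratios in single-agent RL. Coverability of states alone is insufficient for agnostic policy learning (Krishnamurthy et al., 2025).

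**Algorithmic ingredients.** The outer loop is a form of mirror descent. Log-ratio reward transformations appear in Perolat et al. (2021), and regularizers weighted by both players' reach appear in Liu et al. (2024). The inner loop is a Frank–Wolfe method in the style of Hazan et al. (2019). Using approximate projections to accommodate an oracle that may leave the benchmark follows Kakade et al. (2007) and Hazan et al. (2018). The solver in Theorem 3 combines the backward pass of Bagnell et al. (2003) with a decision-list update like that of Globus-Harris et al. (2022). The game in Theorem 4 is a relative of the number-comparison games used by Zhang & Sandholm (2024).
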